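\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\usepackage{braket}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\nb}{\bar n}
\newcommand{\eps}{\varepsilon}
\newcommand{\efix}{\varepsilon_{\rm fix}}
\newcommand{\evar}{\varepsilon_{\rm var}}

\begin{document}

\title{On the optimal error of two-qubit gates mediated by a lossy cavity under ideal quantum feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Standard gates between two qubits that interact only through a lossy cavity have an error of order $C^{-1/2}$, where $C$ is the internal cooperativity. This paper determines, up to absolute constants, the smallest error that feedback can achieve. The plant is the Markovian two-qubit Tavis--Cummings model with qubit relaxation and dephasing, and with internal cavity loss to a bath of dimensionless temperature $\theta$. The controller is noiseless, arbitrarily fast and unlimited in energy. It may apply any operation to the cavity but only single-qubit rotations to the qubits, and it may not post-select. First, it is shown that two-mode squeezing and homodyne feedback turn the lossy cavity into a probe that leaks arbitrarily little information about the qubits. Second, gates are built from this probe. At zero temperature, a beamsplitter and photon counting give a CNOT gate, completed at a random but announced time, with error arbitrarily close to $8/(C+8)$ or smaller. A more elaborate controller realizes any two-qubit gate at a fixed time with error $O((1+\theta\ln C)/C)$. Finally, a matching lower bound is proved for all controllers of this kind. Thus, for $C\geq1$ and $0\leq\theta\leq1$, the optimal CNOT error is of order $(1+\theta\ln C)/C$.

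\textbf{keywords.} quantum feedback network, double quantum dot qubit, two-qubit gate, cooperativity, open quantum systems
\end{abstract}

\section{Introduction}\label{sec:intro}

A shared cavity mode is one of the main ways of connecting distant qubits. Photon-mediated coupling between two double quantum dot (DQD) qubits was observed by van Woerkom {\it et al.} \cite{Van18}. Since the cavity has an input-output port, such a device can be placed in a feedback network \cite{GJ09,WM10}. Dong, Cui and Zhang \cite{DCZ20} closed the loop with a beamsplitter, found that it tunes the external decay rate of the cavity, and solved the single-excitation dynamics; see also \cite{DZWW21}. They named two-qubit gates as a possible application. Their model leaves out the internal loss of the cavity and the decoherence of the qubits. Once the external port is under control, these are the processes that limit a gate. It is therefore natural to ask how much of the resulting error feedback can remove.

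Let $\Gamma$ be the qubit-cavity coupling, $\kappa$ the internal loss rate and $\gamma$ the decoherence rate of a qubit, and let $C=4\Gamma^2/(\kappa\gamma)$. A dispersive gate at detuning $\Delta$ has an error of order $\kappa/\Delta+\gamma\Delta/\Gamma^2$, whose minimum is of order $C^{-1/2}$. S{\o}rensen and M{\o}lmer \cite{SM03} argued that this scaling is characteristic of the proposals based on controlled interactions. It appears again in optimized gates for semiconductor and atomic qubits \cite{BPB19,JSPBP24}, and in the extraction of a single photon \cite{GMTA19}. The heralded gate of \cite{BKKSL15} has an arbitrarily small conditional error, but it fails with probability about $6/\sqrt C$. Gates that tolerate loss in the bus were studied in \cite{BM06}. Parametric driving can raise the effective cooperativity if the bath of the cavity is squeezed \cite{Qin18}, which is not possible for an internal bath.

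Better scalings are known for the preparation of an entangled \emph{state}. Measurements give errors of order $(\ln C)/C$ \cite{SM03,RRGSL21}, and engineered dissipation gives $1/C$ \cite{KRS11}. These methods overwrite the qubits. They yield gates when each node has further degrees of freedom that keep the data safe in the meantime \cite{SM03}, and a two-level DQD qubit has none. In the other direction, Fisher \cite{Fisher02} bounded the decoherence of gates mediated by a weakly coupled environment without feedback. To the best of our knowledge, neither a gate with error $O(1/C)$ on unprotected qubits without post-selection, nor a lower bound valid for arbitrary feedback, has been obtained before.

In this paper the beamsplitter of \cite{DCZ20} is replaced by an arbitrary ideal controller. It has unlimited speed and energy and a noiseless memory, and it can measure and manipulate the cavity. It has no access to the internal baths, and it can act directly on the qubits only by single-qubit rotations. Let $\theta=k_BT_{\rm bath}/(\hbar\omega_r)$ be the temperature of the cavity bath in units of the photon energy. We prove that, for $C\geq1$ and $0\leq\theta\leq1$,
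\begin{equation}\label{eq:main}
\text{optimal CNOT error}\ \asymp\ \frac{1+\theta\ln C}{C},
\end{equation}
where $\asymp$ denotes equality up to absolute constant factors. The argument has three parts.

Firstly, we construct a lossless probe; see Theorem \ref{thm:probe}. The cavity is repeatedly loaded with one half of a two-mode squeezed state. After unsqueezing and homodyne feedback, each qubit has displaced a mode held by the controller, while the information passed to the cavity bath is arbitrarily small. The unsqueezing step is the nulling receiver of noise sensing \cite{SZ23}. What we add is the removal of its back-action, so that an unknown state of the qubits survives.

Secondly, we use the probe to realize gates. At zero temperature, interference and photon counting give a CNOT gate with a random, announced completion time and limiting error at most $8/(C+8)$; see Theorem \ref{thm:click}. The entangling quantum jump used here is that of Santos {\it et al.} \cite{STCC12}; see also \cite{LBK05}. Those schemes need the emitted photons to be collected, and the probe makes this possible in spite of internal loss. A second construction works at every temperature and delivers any two-qubit gate at a fixed time; see Theorem \ref{thm:upper}.

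Finally, we prove the lower bound in \eqref{eq:main}; see Theorem \ref{thm:lower}. The task is to exclude error correction by the controller. We show that, for every accurate controller, a qubit error during an initial period of order $(\kappa/\Gamma^2)(1+\theta\ln C)$ ruins the gate with constant probability. The proof writes the coupling as a looped cascade, as in \cite{KGTH19}, and is related to the bounds on error-corrected metrology in \cite{DCS17,ZZPJ18}. The logarithm comes from an identity that exchanges a late Pauli error for an initial Pauli error together with a fictitious spin coupled to the cavity.

Section \ref{sec:pre} collects the tools, and Section \ref{sec:model} defines the network. The probe is derived in Section \ref{sec:state}, the gates in Section \ref{sec:gates}, and the lower bound in Section \ref{sec:lower}. Section \ref{sec:conclusion} contains concluding remarks.

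\section{Preliminaries}\label{sec:pre}

This section fixes the notation and records some facts on master equations and relative entropy.

\emph{Notation}. A qubit has basis $\ket e,\ket g$ and Pauli matrices $X,Y,Z$, with $Z=\ket e\bra e-\ket g\bra g$, $\sigma_-=\ket g\bra e=(X-iY)/2$ and $\sigma_+=\sigma_-^\dagger$. We write
\[
\cD[A]\rho=A\rho A^\dagger-\tfrac12(A^\dagger A\rho+\rho A^\dagger A).
\]
An \emph{effect} is an operator $O$ with $0\leq O\leq I$. An \emph{instrument} is a general quantum operation with a classical outcome. Distances between channels are measured in the diamond norm. For a mode $c$ and real $\alpha$, the displacement operator is $W(\alpha)=\exp(\alpha(c^\dagger-c))$. The thermal state $\varrho_\theta$ has mean photon number $\nb=(e^{1/\theta}-1)^{-1}$ and contains $n\geq1$ or more photons with probability $e^{-n/\theta}$. For $\theta=0$ it is the vacuum.

\subsection{Master equations}

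Consider a mode $a$ together with a finite-level system. We call a generator \emph{admissible} if it has the form
\[
\cL=-i[\delta\, a^\dagger a+a^\dagger J+aJ^\dagger,\,\cdot\,]+\kappa_-\cD[a]+\kappa_+\cD[a^\dagger]+\cL_{\rm fin},
\]
where $\delta$ is real, $\kappa_\pm\geq0$, and the operator $J$ and the Lindblad generator $\cL_{\rm fin}$ act on the finite-level system. Sums of admissible generators are admissible. Let $P_n$ project onto at most $n$ photons, and let $\cL^{(n)}$ be the bounded generator obtained by replacing $a$ with $aP_n$. Let $\mathfrak F$ be the space of operators $\rho$ with $\rho=P_n\rho P_n$ for some $n$.

\begin{lemma}\label{lem:approx}
The closure of an admissible $\cL$, defined on $\mathfrak F$, generates a semigroup of channels. For admissible $\cL,\cL_1,\ldots,\cL_m$ and every state $\rho$,
\[
e^{t\cL^{(n)}}\rho\to e^{t\cL}\rho,\qquad
\big(e^{t\cL_1/n}\cdots e^{t\cL_m/n}\big)^n\rho\to e^{t(\cL_1+\cdots+\cL_m)}\rho
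\]
in trace norm as $n\to\infty$. The same holds when an idle system is attached.
\end{lemma}

{\textbf{Proof.}}
For $\rho\in\mathfrak F$ we have $\cL\rho=\cL^{(n)}\rho$ for large $n$, so $\cL$ is dissipative on $\mathfrak F$. Put $f=(a^\dagger a+1)^4$. On the range of $P_n$, the adjoint of $\cL^{(n)}$ maps $f$ to an operator at most $\lambda_0f$, with $\lambda_0>0$ independent of $n$. Indeed, the commutator is of degree $7/2$ in the photon number, the loss term is non-positive, and the gain term is of degree $4$.

For a state $\rho\in\mathfrak F$, $\lambda>\lambda_0$ and large $n$, the positive operators $u_n=(\lambda-\cL^{(n)})^{-1}\rho\in\mathfrak F$ therefore satisfy $\Tr[fu_n]\leq\Tr[f\rho]/(\lambda-\lambda_0)$. Each term of $(\cL-\cL^{(n)})u_n$ has the form $A_1u_nA_2^\dagger$, where $A_1,A_2$ grow at most linearly in the photon number and one of them vanishes below $n$ photons. By the Cauchy--Schwarz inequality its trace norm is $O(1/n)$. Hence $(\lambda-\cL)u_n\to\rho$, and $(\lambda-\cL)\mathfrak F$ is dense. The assertions now follow from the Lumer--Phillips, Trotter--Kato and Chernoff theorems \cite[Sections II.3, III.4, III.5]{EN00}. They extend to an idle system because product operators span a dense subspace. $\square$

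\subsection{Relative entropy}

The relative entropy $D(\omega\|\rho)=\Tr[\omega(\ln\omega-\ln\rho)]$ is jointly lower semicontinuous and does not increase under channels. We use three further standard facts \cite{OP93}. If $\tau$ is an invertible state of a finite-level system $E$, then
\begin{equation}\label{eq:chain}
D(\omega_{KE}\|\rho_K\otimes\tau)=D(\omega_K\|\rho_K)+D(\omega_{KE}\|\omega_K\otimes\tau).
\end{equation}
If $\chi_0=\mathrm{diag}(p_i)$ is an invertible finite-dimensional state and $\Delta$ is Hermitian and traceless, then
\begin{equation}\label{eq:taylor}
D(\chi_0+\Delta\|\chi_0)=\frac12\sum_{i,j}|\Delta_{ij}|^2\,\frac{\ln p_i-\ln p_j}{p_i-p_j}+O(\|\Delta\|^3),
\end{equation}
where the quotient is $1/p_i$ if $p_i=p_j$. Finally, measuring an effect $O$ and applying the classical variational formula gives
\begin{equation}\label{eq:DV}
\lambda\Tr[O\omega]\leq D(\omega\|\rho)+e^\lambda\Tr[O\rho],\qquad\lambda>0.
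\end{equation}

\section{Quantum feedback network}\label{sec:model}

The plant $G$ consists of two qubits and a cavity. As in \cite{Van18,DCZ20}, its Hamiltonian in a rotating frame is
\[
H_{\rm sys}=\delta\omega_r\,a^\dagger a+\frac12\sum_{k=1}^2\delta\omega_kZ_k+\sum_{k=1}^2\Gamma_k(\sigma_{-,k}a^\dagger+\sigma_{+,k}a),
\]
with arbitrary detunings and $\Gamma_1,\Gamma_2>0$. When the external port is closed, $G$ evolves with the generator
\begin{equation}\label{eq:plant}
\begin{aligned}
\cL_G&=-i[H_{\rm sys},\,\cdot\,]+\kappa(\nb+1)\cD[a]+\kappa\nb\,\cD[a^\dagger]+\mathcal N_1+\mathcal N_2,\\
\mathcal N_k&=\gamma_r\cD[\sigma_{-,k}]+\tfrac12\gamma_\varphi\cD[Z_k].
\end{aligned}
\end{equation}
Here $\kappa>0$ is the \emph{internal} loss rate, and $\gamma_r,\gamma_\varphi\geq0$ are the relaxation and dephasing rates. The temperature enters only through the cavity bath. We set
\[
\gamma=\gamma_r+\gamma_\varphi>0,\qquad\Gamma=\min\{\Gamma_1,\Gamma_2\},\qquad C=\frac{4\Gamma^2}{\kappa\gamma}.
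\]

\begin{definition}\label{def:controller}
A \emph{controller} has a noiseless memory with a separable Hilbert space. It chooses the initial state of the cavity and the memory, uncorrelated with the qubits, and finitely many times $0=t_0<\cdots<t_m=T$. At each $t_j$ it makes an \emph{intervention}: an instrument on the cavity and the memory, followed by single-qubit unitaries $v_1\otimes v_2$ that may depend on the outcome. Between interventions the plant evolves by \eqref{eq:plant}.

A \emph{fixed-time} controller outputs the qubits at time $T$. A \emph{variable-time} controller may, depending on its outcomes, stop and output them at an earlier $t_j$. No run is discarded.
\end{definition}

Let $\ket\Phi$ be the state in which each qubit $k$ forms the Bell pair $(\ket{ee}+\ket{gg})/\sqrt2$ with an idle reference qubit $R_k$. For a two-qubit unitary $U$, put $\ket{\Phi_U}=U\ket\Phi$. The \emph{error} of a controller for the gate $U$ is the entanglement infidelity
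\[
\eps=1-\bra{\Phi_U}\rho_{\rm out}\ket{\Phi_U},
\]
where $\rho_{\rm out}$ is the output for the input $\ket\Phi$, averaged over all outcomes. Let $\efix(U)$ and $\evar(U)$ be the infima of $\eps$ over fixed-time and variable-time controllers of any duration. Then $\evar(U)\leq\efix(U)$. Neither quantity changes when $U$ is multiplied on either side by single-qubit unitaries. We may therefore replace CNOT by the locally equivalent gate
\[
U_0=\exp(i\pi X_1X_2/4)=(I+iX_1X_2)/\sqrt2 .
\]

\begin{remark}
The loop in \cite{DCZ20} changes the external decay rate to $\kappa_{\rm ext}(1-\mu)/(1+\mu)$, where $\mu$ is the reflection parameter. The port closes as $\mu\to1$. If negative $\mu$ is allowed, the rate diverges as $\mu\to-1$, so that the cavity can be emptied and reloaded quickly. Definition \ref{def:controller} idealizes such a switchable loop with arbitrary devices attached. It is the fast and full control of \cite{SSKD17}, restricted to the cavity. Our lower bound is uniform over controllers, so it also holds for any continuous-time scheme whose output channel is a limit of theirs.
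\end{remark}

\section{The output field state}\label{sec:state}

In this section we show that the controller can extract from the cavity two modes that are displaced by $X_1$ and $X_2$, while internal loss causes arbitrarily little dephasing of the qubits. For $t>0$ put
\begin{equation}\label{eq:alpha}
\alpha^2=\frac{\Gamma^2t}{4\kappa}=\frac{C\gamma t}{16},\qquad\alpha>0,
\end{equation}
and define a channel from the qubits to the qubits and two memory modes $c_1,c_2$ by
\[
\mathcal W_t(\rho)=W_{12}(\rho\otimes\varrho_\theta\otimes\varrho_\theta)W_{12}^\dagger,\qquad
W_{12}=\exp\Big(\alpha\sum_{k=1}^2X_k(c_k^\dagger-c_k)\Big).
\]

\begin{theorem}\label{thm:probe}
Let $\theta\geq0$, $t>0$ and $\eta>0$. There is a sequence of interventions of duration $t$ whose action is within $\eta$ of
\begin{equation}\label{eq:probe}
e^{-\gamma t}\,\mathcal W_t+(1-e^{-\gamma t})\,\mathcal E
\end{equation}
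for some channel $\mathcal E$. It uses only vacuum modes, two-mode squeezers, passive linear optics, homodyne detection and single-qubit rotations.
\end{theorem}

{\textbf{Proof.}}
Divide the time $t$ into an even number $m$ of slots of length $h=t/m$. At the start of each slot, prepare the cavity and a fresh memory mode $r$ in a two-mode squeezed vacuum with $N=(\kappa h)^{-3/2}$ photons per mode on average. We analyze one slot and then let $m\to\infty$.

\emph{Step 1: averaging.} We use dynamical decoupling \cite{VKL99}. The coupling of qubit $k$ is
\[
\tfrac12\Gamma_k\big(X_k(a+a^\dagger)+iY_k(a-a^\dagger)\big).
\]
Fix $u_k\in[-1,1]$. In a rapidly repeated cycle, conjugate qubit $k$ by each of $I,X$ for a fraction $(1+u_k)/4$ of the time, and by each of $Y,Z$ for a fraction $(1-u_k)/4$. In the Hamiltonian this averages $X_k$ to $u_kX_k$, and $Y_k,Z_k$ to zero. It averages $\mathcal N_k$ to
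\[
\tfrac14\gamma_r(\cD[X_k]+\cD[Y_k])+\tfrac12\gamma_\varphi\cD[Z_k],
\]
which describes Pauli errors at total rate $\gamma/2$. Phase shifts of the cavity cancel $\delta\omega_r$.

Take $u_1=\Gamma/\Gamma_1$ and, in slot $j$, $u_2=(-1)^j\Gamma/\Gamma_2$. By Lemma \ref{lem:approx}, the evolution in the slot converges, as the cycle becomes fast, to the one generated by $\cL_F+\gamma(\mathcal P-\mathrm{id})$. Here $\mathcal P$ is a Pauli channel on the qubits and
\[
\cL_F=-i[Fx,\,\cdot\,]+\kappa(\nb+1)\cD[a]+\kappa\nb\,\cD[a^\dagger],\qquad
x=a+a^\dagger,\qquad F=\tfrac12\Gamma\big(X_1+(-1)^jX_2\big).
\]
The convergence is in diamond norm as a map on the qubits, because the initial state of $a,r$ is fixed. By the Dyson series, the limit is $e^{-\gamma h}e^{h\cL_F}$ plus a completely positive map. Over all slots the first terms have weight $e^{-\gamma t}$, and the remaining terms form $(1-e^{-\gamma t})\mathcal E$. It remains to treat $\cL_F$.

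\emph{Step 2: moving the interaction to the end of the slot.} Represent the bath by its input noise \cite{GZ00} and purify all states. For $F=0$ and $s\leq s'$, the Langevin equation gives
\[
x(s')=e^{-\kappa(s'-s)/2}x(s)+w .
\]
The noise quadrature $w$ commutes with $x(s)$, is independent of it, and has mean zero and variance at most $\kappa(s'-s)(2\nb+1)$. Thus the operators $x(s)$ commute with one another, and the propagator in the interaction picture is $\exp(-iF\int_0^hx(s)\,ds)$. Replacing it by $\exp(-ihFx(h))$ changes the state vector by at most
\[
\Gamma h\max_{s\leq h}\big\langle(x(h)-x(s))^2\big\rangle^{1/2}
\leq\Gamma h\Big[\tfrac14(\kappa h)^2(2N+2\nb+1)+\kappa h(2\nb+1)\Big]^{1/2}=O(h^{5/4}).
\]
The total change over $m$ slots tends to zero. Hence we may assume that the loss acts first, and the unitary $e^{-ihF(a+a^\dagger)}$ acts afterwards.

\emph{Step 3: unsqueezing.} Put $\delta=1-e^{-\kappa h}$. After the loss, $a$ and $r$ are in a centered Gaussian state with
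\[
\langle a^\dagger a\rangle=(1-\delta)N+\delta\nb,\qquad\langle r^\dagger r\rangle=N,\qquad\langle ar\rangle=\sqrt{(1-\delta)N(N+1)},
\]
and $\langle a^2\rangle=\langle r^2\rangle=\langle a^\dagger r\rangle=0$. Define modes $c,d$ by
\[
a=c\cosh\zeta+d^\dagger\sinh\zeta,\qquad r=d\cosh\zeta+c^\dagger\sinh\zeta,\qquad
\tanh2\zeta=\frac{2\langle ar\rangle}{\langle a^\dagger a\rangle+\langle r^\dagger r\rangle+1}.
\]
Then $\langle cd\rangle=0$, so $c$ and $d$ are in independent thermal states. Their mean photon numbers satisfy
\begin{align*}
n_d-n_c&=\delta(N-\nb),\\
(n_c+\tfrac12)(n_d+\tfrac12)&=\delta N(\nb+\tfrac12)+\tfrac12\delta\nb+\tfrac14,\\
(n_c+n_d+1)\cosh2\zeta&=(2-\delta)N+\delta\nb+1 .
\end{align*}
As $h\to0$ we have $\delta\sim\kappa h$ and $\delta N\to\infty$. The first two equations show that $n_c$ is bounded, so that $n_d\sim\delta N$. It follows that
\begin{equation}\label{eq:limits}
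n_c\to\nb,\qquad\kappa h\cosh^2\zeta\to1 .
\end{equation}

\emph{Step 4: feedback.} The interaction factorizes as
\[
e^{-ihF(a+a^\dagger)}=e^{-ih(\cosh\zeta)F(c+c^\dagger)}\;e^{-ih(\sinh\zeta)F(d+d^\dagger)} .
\]
The controller separates $c$ and $d$ with a two-mode squeezer and measures $d+d^\dagger$. For the outcome $y$ it applies $e^{ih(\sinh\zeta)yF}$, which is a product of single-qubit rotations. This cancels the second factor exactly. What remains of slot $j$ is a thermal mode $c^{(j)}$ with mean photon number $n_c$, displaced by $-ih(\cosh\zeta)F$.

Finally, use passive linear optics to form
\[
c_1=\frac{i}{\sqrt m}\sum_{j=1}^mc^{(j)},\qquad c_2=\frac{i}{\sqrt m}\sum_{j=1}^m(-1)^jc^{(j)}
\]
and $m-2$ modes orthogonal to them. A product of identical thermal states is invariant under this transformation. The mode $c_k$ is displaced by $\frac12\Gamma\sqrt m\,h(\cosh\zeta)X_k$, which tends to $\alpha X_k$ by \eqref{eq:limits}. The other modes are not displaced and are discarded. The resulting channel converges to $\mathcal W_t$. $\square$

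\begin{remark}
The bath absorbs about $(\kappa h)^{-1/2}$ photons in each slot, so loss events are frequent. They are harmless because the cavity is reloaded before the displacement caused by the qubits has time to leak out. The squeezing amplifies this small displacement by the factor $\cosh\zeta\sim(\kappa h)^{-1/2}$.
\end{remark}

\section{The achievable gate errors}\label{sec:gates}

We now build gates from the probe. Each construction uses Theorem \ref{thm:probe} a finite number of times, and $\eta$ can be chosen after this number. We may therefore calculate with \eqref{eq:probe} as if it were exact.

\subsection{A photon-counting gate at zero temperature}

\begin{theorem}\label{thm:click}
If $\theta=0$, then
\[
\evar(\mathrm{CNOT})\leq\frac{8}{C+8}.
\]
This bound holds already for controllers that use only the operations in Theorem \ref{thm:probe} and photon counting.
\end{theorem}

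{\textbf{Proof.}}
In each round, run the probe for a time $t$ and count the photons in the modes $(c_1\pm ic_2)/\sqrt2$. The operator
\[
\Xi=(X_1+iX_2)/\sqrt2=X_1U_0
\]
is unitary, and $\Xi^2=iX_1X_2$. Under $\mathcal W_t$ the two counted modes are in coherent states with amplitudes $\alpha\Xi$ and $\alpha\Xi^\dagger$. Hence the counts $(n,n')$ act on the qubits by the Kraus operator
\[
\frac{e^{-\alpha^2}\alpha^{n+n'}}{\sqrt{n!\,n'!}}\;\Xi^{\,n-n'} .
\]
If $n+n'$ is even, Pauli corrections turn $\Xi^{n-n'}$ into the identity up to a phase, and the controller starts a new round. If $n+n'$ is odd, Pauli corrections turn it into $U_0$ up to a phase, and the controller stops. For every input state the total count is Poisson with mean $2\alpha^2$, so it is odd with probability $p=(1-e^{-4\alpha^2})/2$.

Allow at most $m$ rounds. Keeping only the runs in which the term $\mathcal E$ never occurs, we obtain
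\[
1-\eps\geq\sum_{j=1}^me^{-j\gamma t}(1-p)^{j-1}p\ \longrightarrow\ \frac{p}{e^{\gamma t}-1+p}\qquad(m\to\infty).
\]
By \eqref{eq:alpha}, $p\sim C\gamma t/8$ as $t\to0$, so the right-hand side tends to $C/(C+8)$. $\square$

\begin{remark}
For short rounds the gate is completed by a single detected photon. Without qubit noise, the mean waiting time $t/p$ tends to $2\kappa/\Gamma^2$. No quantum state is kept in the memory from one round to the next.
\end{remark}

\subsection{Arbitrary gates at a fixed time}

At positive temperature the probe modes contain thermal photons, which would cause false counts. The next lemma tolerates any number of them below a chosen threshold. It is a coherent form of unambiguous discrimination, and its proof compares Gram matrices as in \cite{DG98}.

Let $\ket{x_i}=(\ket e+(-1)^i\ket g)/\sqrt2$, $i=0,1$. A \emph{copy in the $X$ basis} is the isometry $\ket{x_i}\mapsto\ket{x_i}\ket i$, where $\ket i$ belongs to a new register in the memory.

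\begin{lemma}\label{lem:copy}
Let $n\geq1$ be an integer and $\alpha^2=4n$. Suppose that a qubit interacts through $W(\alpha X)$ with a memory mode that is initially uncorrelated with all other systems and contains fewer than $n$ photons. There is an instrument on the mode, followed by a rotation of the qubit, such that the overall action on the qubit is a copy in the $X$ basis with probability $1/2$ and the identity with probability $1/2$. The outcome tells which occurred.
\end{lemma}

{\textbf{Proof.}}
Let $V_0$ and $V_1$ be the restrictions of $W(\alpha)$ and $W(-\alpha)$ to $\mathbb C^n=\mathrm{span}\{\ket0,\ldots,\ket{n-1}\}$, and let $q=(c+c^\dagger)/2$. For unit vectors $\phi,\phi'\in\mathbb C^n$ we have $\|q\phi\|^2\leq\bra\phi(c^\dagger c+\frac12)\ket\phi\leq n$, and likewise for $\phi'$. Moreover,
\[
2\alpha\langle V_0\phi,V_1\phi'\rangle=\langle V_0\phi,(q+\alpha)V_1\phi'\rangle-\langle(q-\alpha)V_0\phi,V_1\phi'\rangle .
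\]
Each term on the right has modulus at most $\sqrt n$. Hence $\|V_0^\dagger V_1\|\leq\sqrt n/\alpha=1/2$.

The contraction $2V_0^\dagger V_1$ can be written as $\iota^\dagger\Omega\iota$, with an isometry $\iota:\mathbb C^n\to\mathbb C^{2n}$ and a unitary $\Omega$. Define isometries into $(\mathbb C^2\otimes\mathbb C^n)\oplus\mathbb C^{2n}$ by
\[
V_i'\phi=\frac1{\sqrt2}\big((\ket i\otimes\phi)\oplus\Omega^i\iota\phi\big),\qquad i=0,1 .
\]
Then $V_i'^\dagger V_j'=V_i^\dagger V_j$ for all $i,j$. So there is a single isometry on the mode that takes $V_i\phi$ to $V_i'\phi$ for both $i$ and all $\phi$. (It sends the orthogonal complement of these vectors to a third summand, for which no copy is reported.)

Apply this isometry and measure which summand is occupied. The first summand has probability $1/2$ and gives a copy, with $\phi$ factored out. In the second summand, measure in an eigenbasis of $\Omega$. For the eigenvalue $e^{i\beta}$, the Kraus operator on the qubit is proportional to $\ket{x_0}\bra{x_0}+e^{i\beta}\ket{x_1}\bra{x_1}$. This is a known rotation, which the controller undoes. $\square$

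With this lemma we can prove the upper bound in \eqref{eq:main}.

\begin{theorem}\label{thm:upper}
For $C\geq1$, $\theta\geq0$ and every two-qubit unitary $U$,
\[
\efix(U)\leq1056\,\frac{1+\theta\ln C}{C}.
\]
\end{theorem}

{\textbf{Proof.}}
Put $n=\max\{1,\lceil\theta\ln C\rceil\}\leq1+\theta\ln C$. A round consists of the probe with $\gamma t=64n/C$, so that $\alpha^2=4n$, followed by the operation of Lemma \ref{lem:copy} on each mode. Call the round \emph{faulty} if the term $\mathcal E$ occurs, or if one of the two thermal states contains $n$ or more photons. The probability $p_f$ of this does not depend on the input, and
\[
p_f\leq\gamma t+2e^{-n/\theta}\leq66n/C .
\]
In a round without fault, each qubit is independently copied or left alone, with probability $1/2$ each. Conjugating a round by a Hadamard gate on a qubit gives a copy in the $Z$ basis instead.

The controller runs $m$ rounds. For each qubit it starts with the $X$ basis and changes basis after every reported copy. After every reported copy except the first, it applies a controlled-$Z$ gate to the two latest registers of that qubit.

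Consider two consecutive copies, in bases $\{\ket{u_i}\}$ and $\{\ket{w_j}\}$ with $\braket{w_j|u_i}=(-1)^{ij}/\sqrt2$. Together with the controlled-$Z$ gate between their registers, they act as
\begin{equation}\label{eq:twocopies}
\sum_i\psi_i\otimes\ket{u_i}\ \longmapsto\ \Big(\sum_i\psi_i\otimes\ket i\Big)\otimes\frac1{\sqrt2}\sum_j\ket{w_j}\ket j ,
\end{equation}
where the $\psi_i$ are vectors of all other systems; cf.\ \cite{Harrow04}. A controlled-$Z$ gate between the register $\ket i$ and an earlier register only changes the vectors $\psi_i$. Equation \eqref{eq:twocopies} has two consequences. The first two copies move the input into the first register, which later rounds do not touch. The last two copies leave the qubit in a known maximally entangled state with the last register, whatever happened before them.

After round $m$, the controller applies $U$ to the two first registers, identifying $\ket i$ with $\ket{x_i}$. It then teleports each of them to its qubit through the last register. This requires only Bell measurements in the memory and single-qubit corrections. If a qubit has fewer than four reported copies, the controller omits these final operations.

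To bound the error, draw in advance a fault indicator and two fair coins for each round, all independent. In a round without fault the coins decide which qubits are copied. For each qubit, mark the rounds up to its second head and the rounds from its second-to-last head onwards, both inclusive. The expected number of marked rounds is at most $4\cdot4=16$. If each qubit has at least four heads and no marked round is faulty, the output is exact. Hence $\eps\leq16p_f+o(1)$ as $m\to\infty$, and $16p_f\leq1056\,n/C$. $\square$

\section{The limit for all controllers}\label{sec:lower}

The controller in Theorem \ref{thm:upper} runs for a long time, yet most qubit errors do it no harm. A lower bound on the duration of a gate is therefore not enough to bound its error. In this section we show that early qubit errors cannot be corrected.

\subsection{The influence of a finite-level system on a lossy mode}

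Let $S$ be a finite-level system and $K$ an arbitrary system. A channel $\Lambda$ on $SK$ is \emph{one-way} if $\Tr_S\circ\Lambda=\Lambda'\circ\Tr_S$ for some channel $\Lambda'$ on $K$. An instrument on $K$ followed by an outcome-dependent unitary on $S$ is an example. Let $A$ be a bounded operator on $K$ and $J$ an operator on $S$. For $g\geq0$, consider the evolution with generator
\begin{equation}\label{eq:SK}
\cL_0+\kappa(\nb+1)\cD[A]+\kappa\nb\,\cD[A^\dagger]-ig[A^\dagger J+AJ^\dagger,\,\cdot\,],
\end{equation}
interrupted by finitely many one-way channels. We assume that $\cL_0$ is bounded and generates one-way channels. If $K$ contains a classical flag that commutes with $A$, the one-way property is needed only for states diagonal in the flag, since no other states occur below.

\begin{lemma}\label{lem:influence}
Let $\omega_K$ be the state of $K$ at time $t$. Let $\omega_K^0$ be the corresponding state for $g=0$, with the same initial state of $SK$. Then
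\begin{equation}\label{eq:infl1}
\tfrac12\|\omega_K-\omega_K^0\|_1\leq g\|J\|\sqrt{t/\kappa},
\end{equation}
and, if $\theta>0$,
\begin{equation}\label{eq:infl2}
D(\omega_K\|\omega_K^0)\leq\frac{g^2t}{\kappa\theta}\Tr[J^\dagger J].
\end{equation}
\end{lemma}

{\textbf{Proof.}}
Let $E$ be a two-level ancilla in the state $\tau=\mathrm{diag}(\tau_0,\tau_1)=\mathrm{diag}(\nb+1,\nb)/(2\nb+1)$. Put $b=\sqrt{2\nb+1}\,\ket0\bra1$, so that $\langle bb^\dagger\rangle=\nb+1$ and $\langle b^\dagger b\rangle=\nb$. With $M=igJ/\sqrt\kappa$, define
\[
V_S=\exp\big(\sqrt h\,(Mb^\dagger-M^\dagger b)\big),\qquad V_K=\exp\big(\sqrt{\kappa h}\,(Ab^\dagger-A^\dagger b)\big).
\]
A \emph{collision} applies $V_S^\dagger V_KV_S$ with a fresh ancilla, which is then discarded. Conjugating the exponent of $V_K$ gives
\[
V_S^\dagger V_KV_S=\exp\Big(\sqrt{\kappa h}\,(Ab^\dagger-A^\dagger b)-igh(A^\dagger J+AJ^\dagger)[b,b^\dagger]+O(h^{3/2})\Big).
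\]
Since $\langle[b,b^\dagger]\rangle=1$, a collision equals the identity plus $h$ times the last three terms of \eqref{eq:SK}, up to $O(h^{3/2})$. The whole evolution is thus a norm limit of collisions, of total length $t$, alternating with one-way channels. By lower semicontinuity it suffices to prove the bounds for these discrete evolutions, up to terms that vanish as $h\to0$. Note that the last factor $V_S^\dagger$ does not change the state of $K$.

For \eqref{eq:infl1}, absorb $\kappa\nb(\cD[A]+\cD[A^\dagger])$ into $\cL_0$, so that the ancillas can be taken in the state $\ket0$. Compare the evolution with the one whose collisions are $V_S^\dagger V_K$. The latter consists of one-way channels, and it gives the same state of $K$ as $g=0$. Purify both evolutions with the same isometries. Their state vectors then undergo identical steps, except for the factors $V_S$. Each such factor changes their inner product by at most
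\[
\big\|\bra0V_S\ket0-I\big\|=\big\|\cos\sqrt{hM^\dagger M}-I\big\|\leq\tfrac12h\|M\|^2 .
\]
The final inner product has modulus at least $1-t\|M\|^2/2$. Hence the trace distance is at most $\sqrt t\,\|M\|$.

For \eqref{eq:infl2}, let $\omega_{SK}$ and $\omega_K^0$ now denote the states just before a collision, and put $\omega_{KE}'=\Tr_S[V_S(\omega_{SK}\otimes\tau)V_S^\dagger]$. Its marginal on $K$ is $\omega_K$. By monotonicity and \eqref{eq:chain}, the relative entropy after the collision is at most
\begin{equation}\label{eq:step}
D(\omega_{KE}'\|\omega_K^0\otimes\tau)=D(\omega_K\|\omega_K^0)+D(\omega_{KE}'\|\omega_K\otimes\tau).
\end{equation}
We bound the last term uniformly in $\omega_{SK}$. Let $d_S=\dim S$, let $\phi$ be the density matrix of the standard maximally entangled state of $S$ and a copy $S'$, and put
\[
\chi=\Tr_S[V_S(\phi\otimes\tau)V_S^\dagger],\qquad\chi_0=(I/d_S)\otimes\tau .
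\]
Because $\omega_S\leq I$, there is an instrument on $S'$ with an outcome of probability $1/d_S$ that converts $\phi$ into $\omega_{SK}$. This outcome converts $\chi$ into $\omega_{KE}'$ and $\chi_0$ into $\omega_K\otimes\tau$, in both cases with probability $1/d_S$. By monotonicity, the last term of \eqref{eq:step} is at most $d_SD(\chi\|\chi_0)$.

Now $[b^\dagger,\tau]=\sqrt{\tau_0-\tau_1}\,\ket1\bra0$, and so
\[
\chi-\chi_0=\frac{\sqrt{h(\tau_0-\tau_1)}}{d_S}\big(M^\top\otimes\ket1\bra0+\text{h.c.}\big)+O(h).
\]
Since $\ln(\tau_0/\tau_1)=1/\theta$, formula \eqref{eq:taylor} gives $d_SD(\chi\|\chi_0)=h\Tr[M^\dagger M]/\theta+O(h^{3/2})$. The relative entropy is zero initially and does not increase under one-way channels. Summing over the collisions proves \eqref{eq:infl2}. $\square$

\subsection{The effect of a single qubit error}

Fix a variable-time controller with error $\eps$ for a gate $U$, and label the qubits so that $\Gamma_1=\Gamma$. By Lemma \ref{lem:approx}, it suffices to prove a lower bound, independent of $n$, for the plant with $a$ replaced by $aP_n$. All generators are then bounded.

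Stopping is recorded in a classical flag in the memory. Let $\Pi$ be the projector onto ``still running''. The Hamiltonian and all jump operators are multiplied by $\Pi$, and nothing happens after stopping. We put $A=\Pi\,aP_n$.

Let $t$ be a time at which no intervention occurs, and let $\rho_t$ be the state of the plant, the memory and the references. Let $B_t$ be the effect $I-\ket{\Phi_U}\bra{\Phi_U}$, evolved backwards in the Heisenberg picture from the end to time $t$. Thus $\Tr[B_t\rho_t]=\eps$. In the rest of this section, $\sigma_\pm,X,Y,Z$ without a subscript act on qubit 1. The quantities
\[
b_-(t)=\Tr[B_t\,\sigma_-\Pi\rho_t\sigma_+],\qquad b_z(t)=\Tr[B_t\,Z\Pi\rho_tZ]
\]
measure the damage done by a relaxation or a phase flip at time $t$.

\begin{lemma}\label{lem:jump}
Suppose that $\gamma t_*\leq1/4$, and that $b_-(t)\geq1/4$ and $b_z(t)\geq1/2$ for almost all $t\leq t_*$. Then $\eps\geq\gamma t_*/8$.
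\end{lemma}

{\textbf{Proof.}}
Let $\mathcal J\rho=\gamma_r\sigma_-\Pi\rho\Pi\sigma_++\frac12\gamma_\varphi Z\Pi\rho\Pi Z$. Let $\rho_t^{\rm nj}$ be the unnormalized state obtained by deleting $\mathcal J$ from the generator. The jump rate is at most $\gamma$, so $0\leq\rho_t^{\rm nj}\leq\rho_t$ and $\Tr[\rho_t-\rho_t^{\rm nj}]\leq\gamma t$. Decomposing the evolution according to the time of the first jump gives
\[
\eps\geq\int_0^{t_*}\Tr[B_t\,\mathcal J\rho_t^{\rm nj}]\,dt
\geq\int_0^{t_*}\Big(\gamma_rb_-(t)+\tfrac12\gamma_\varphi b_z(t)-\gamma^2t\Big)dt
\geq\frac{\gamma t_*}4-\frac{(\gamma t_*)^2}2\geq\frac{\gamma t_*}8 .\qquad\square
\]

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
For $C\geq1$ and $0\leq\theta\leq1$,
\[
\evar(\mathrm{CNOT})\geq\frac1{15000}\,\frac{1+\theta\ln C}{C}.
\]
The same bound holds for the SWAP gate.
\end{theorem}

{\textbf{Proof.}}
Take $U=U_0$. Write $(\sigma_1,\sigma_2,\sigma_3)=(X,Y,Z)$ for the Pauli matrices of qubit 1. We use two properties of the gate.
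\begin{description}
\item[P1.] The observable $Q=X_{R_1}Y_2Z_{R_2}$ satisfies $Q\ket{\Phi_U}=\ket{\Phi_U}$. This follows from $UX_1U^\dagger=X_1$ and $UZ_2U^\dagger=X_1Y_2$.
\item[P2.] The vectors $\ket{\Phi_U}$, $Y\ket{\Phi_U}$ and $Z\ket{\Phi_U}$ are orthogonal to all $U\sigma_j\ket\Phi$. This follows because $U^\dagger YU$ and $U^\dagger ZU$ are Pauli operators containing the factor $X_2$.
\end{description}
For a fixed $t$ we write $\|\psi\|_{\rm f}=\|B_t^{1/2}\psi\|$ and $\|\psi\|_{\rm s}=\|(I-B_t)^{1/2}\psi\|$. Their squares are the weights of failure and success, and they add up to $\|\psi\|^2$.

\medskip
\emph{Part 1: $\eps\geq1/(1000C)$.} We may assume $\eps\leq10^{-3}$. Let $t\leq t_*=\kappa/(400\Gamma^2)$, so that $\gamma t_*=1/(100C)$. Apply \eqref{eq:infl1} with $S$ equal to qubit 1, $K$ equal to everything else, $J=\sigma_-$ and $g=\Gamma$. The state $\omega_K=\Tr_S\rho_t$ is within trace distance $1/20$ of $\omega_K^0$. In $\omega_K^0$ the reference $R_1$ is maximally mixed and uncorrelated with the rest of $K$.

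We first bound the probability $p_{\rm stop}$ of having stopped by time $t$. The observable $(I-\Pi)Q$ acts on $K$ and has norm at most $1$. Its mean is $0$ in $\omega_K^0$, and by P1 it is at least $p_{\rm stop}-2\eps$ in $\omega_K$. Hence $p_{\rm stop}\leq0.102$.

Next, suppose that qubit 1 is reset at time $t$ to $\ket z$, where $z\in\{g,e\}$, and that the process then continues. The event ``running at time $t$ and successful at the end'' is described by an effect on $K$. Its probability in $\omega_K^0$ is at most $1/4$, because $R_1$ stays maximally mixed and uncorrelated, and $\Tr_{R_1}\ket{\Phi_U}\bra{\Phi_U}\leq I/2$. Its probability in $\omega_K$ is therefore at most $0.3$.

Let $\Psi$ purify $\Pi\rho_t$. Then $\|\Psi\|^2\geq0.898$, $\|\Psi\|_{\rm f}^2\leq\eps$, $b_-=\|\sigma_-\Psi\|_{\rm f}^2$ and $b_z=\|Z\Psi\|_{\rm f}^2$. Put $\pi_z=\ket z\bra z=(I\pm Z)/2$. Writing the two resets in Kraus form, we get
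\begin{equation}\label{eq:reset}
\|\pi_g\Psi\|_{\rm s}^2+\|\sigma_-\Psi\|_{\rm s}^2\leq0.3,\qquad\|\pi_e\Psi\|_{\rm s}^2+\|\sigma_+\Psi\|_{\rm s}^2\leq0.3 .
\end{equation}
The triangle inequality gives $\|\pi_z\Psi\|_{\rm f}\leq(\sqrt\eps+\sqrt{b_z})/2\leq(\sqrt\eps+1)/2$. Since $\|\pi_g\Psi\|^2+\|\sigma_-\Psi\|^2=\|\Psi\|^2$, the first inequality in \eqref{eq:reset} yields
\[
b_-\geq0.898-0.3-\tfrac14(\sqrt\eps+1)^2>\tfrac14 .
\]
For at least one $z$ we have $\|\pi_z\Psi\|^2\geq0.449$. For this $z$, \eqref{eq:reset} yields $(\sqrt\eps+\sqrt{b_z})^2/4\geq0.149$, and hence $b_z>1/2$. Lemma \ref{lem:jump} now gives $\eps\geq1/(800C)$.

\medskip
\emph{Part 2: $\eps\geq\theta\ln C/(8000C)$ for $C\geq10^6$.} We may assume $\theta>0$ and $\eps\leq\frac12C^{-1/2}$. Define $t_*$ by $\gamma t_*=\theta\ln C/(1000C)$, so that $\gamma t_*\leq\frac12C^{-1/2}$, and fix $t\leq t_*$.

Switch off the noise $\mathcal N_1$ during $[0,t]$, and let $\tilde\rho_s$, $s\leq t$, be the resulting states. Since $\mathcal N_1$ has diamond norm at most $2\gamma$, the trace distance between $\tilde\rho_t$ and $\rho_t$ is at most $\gamma t$. The modified process therefore has error at most $\eps'=C^{-1/2}\leq10^{-3}$.

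We now move a Pauli error from time $t$ to time $0$. Let $S=\mathbb C^3$, identified with the span of the Pauli matrices through $\ket j\leftrightarrow\sigma_j$, and consider the isometry
\[
V=\frac1{\sqrt3}\sum_{j=1}^3\ket j\otimes\sigma_j .
\]
For a unitary $v$ on qubit 1, the map $\mathrm{Ad}_v=v(\cdot)v^\dagger$ is a real orthogonal matrix on $S$. This gives the first of the identities
\begin{equation}\label{eq:intertwine}
Vv=(\mathrm{Ad}_v\otimes v)V,\qquad V\xi=(\mathrm{ad}_\xi\otimes I+I\otimes\xi)V .
\end{equation}
The second one, where $\mathrm{ad}_\xi=[\xi,\cdot\,]$, follows by differentiation and linearity for every operator $\xi$ on qubit 1.

Let $K$ now consist of the whole plant, the memory and the references. The remaining jump operators do not act on qubit 1, so they commute with $V$. By \eqref{eq:intertwine}, the state $V\tilde\rho_sV^\dagger$ of $SK$ obeys the same master equation as $\tilde\rho_s$, with the additional Hamiltonian
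\[
\tfrac12\delta\omega_1\,\Pi\,\mathrm{ad}_Z+\Gamma(A^\dagger J+AJ^\dagger),\qquad J=\mathrm{ad}_{\sigma_-} .
\]
At an intervention, $S$ undergoes the unitary $\mathrm{Ad}_{v_1}$. This evolution has the form \eqref{eq:SK} with $g=\Gamma$, where the couplings of both physical qubits belong to $\cL_0$. The operator $J$ is the lowering operator of a spin $1$, so $\Tr[J^\dagger J]=4$.

The two states in Lemma \ref{lem:influence} have a simple meaning. The state $\omega_K=\frac13\sum_j\sigma_j\tilde\rho_t\sigma_j$ results from a uniformly random Pauli error at time $t$. The state $\omega_K^0$ results from such an error at time $0$, followed by the modified process. By \eqref{eq:infl2},
\begin{equation}\label{eq:lateearly}
D(\omega_K\|\omega_K^0)\leq\frac{4\Gamma^2t}{\kappa\theta}=\frac{C\gamma t}{\theta}\leq\frac{\ln C}{1000}.
\end{equation}

Let $O_t$ be the effect $I-\sum_jU\sigma_j\ket\Phi\bra\Phi\sigma_jU^\dagger$, evolved backwards to time $t$. An error $\sigma_j$ at time $0$ is the same as $\sigma_j^\top$ on the idle reference $R_1$. The output then has fidelity at least $1-\eps'$ with $U\sigma_j\ket\Phi$, so $\Tr[O_t\omega_K^0]\leq\eps'$. Applying \eqref{eq:DV} with $\lambda=\frac14\ln C$, and using \eqref{eq:lateearly}, we find
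\begin{equation}\label{eq:test}
\frac13\sum_{j=1}^3\Tr[O_t\,\sigma_j\tilde\rho_t\sigma_j]\leq0.004+\frac{4C^{-1/4}}{\ln C}\leq0.02 .
\end{equation}

Let $p_{\rm stop}$ now refer to $\tilde\rho_t$, and let $\Psi$ purify $\Pi\tilde\rho_t$. The stopped part of $\tilde\rho_t$ has weight at least $p_{\rm stop}-\eps'$ on $\ket{\Phi_U}$. By P2 it contributes at least $\frac23(p_{\rm stop}-\eps')$ to the left-hand side of \eqref{eq:test}. Hence $\|\Psi\|^2=1-p_{\rm stop}\geq0.969$. Also by P2 we have $I-B_t\leq O_t$, so that
\[
\|X\Psi\|_{\rm s}^2+\|Y\Psi\|_{\rm s}^2+\|Z\Psi\|_{\rm s}^2\leq0.06 .
\]
In particular $\|Z\Psi\|_{\rm f}^2\geq0.9$ and $\|\sigma_-\Psi\|_{\rm s}^2\leq0.03$. Inserting $I=B_t+(I-B_t)$ gives
\[
|\langle\Psi,Z\Psi\rangle|\leq\|\Psi\|_{\rm f}+\|Z\Psi\|_{\rm s}\leq\sqrt{\eps'}+\sqrt{0.06}\leq0.28 .
\]
Since $\sigma_+\sigma_-=(I+Z)/2$, we obtain $\|\sigma_-\Psi\|_{\rm f}^2\geq\frac12(0.969-0.28)-0.03>0.31$.

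Returning from $\tilde\rho_t$ to $\rho_t$ changes these two failure weights by at most $\gamma t\leq10^{-3}$. Thus $b_-(t)\geq1/4$ and $b_z(t)\geq1/2$, and Lemma \ref{lem:jump} proves Part 2.

\medskip
If $C<10^6$, then $1+\theta\ln C<15$ and Part 1 gives the theorem. Otherwise the two parts give $9000\,\eps\geq(1+\theta\ln C)/C$. For the SWAP gate, P1 holds with $Q=X_{R_1}X_2$, and P2 holds because $U^\dagger\sigma_jU$ acts on qubit 2. The proof is otherwise unchanged. $\square$

Combining the two bounds determines the order of the optimal error for every nonlocal gate.

\begin{corollary}\label{cor:all}
Let $U$ be a two-qubit unitary that is not a product of single-qubit unitaries. There is a constant $c_U>0$, depending only on $U$, such that for $C\geq1$ and $0\leq\theta\leq1$,
\[
c_U\,\frac{1+\theta\ln C}{C}\leq\evar(U)\leq\efix(U)\leq1056\,\frac{1+\theta\ln C}{C}.
\]
\end{corollary}

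{\textbf{Proof.}}
Only the first inequality remains to be shown. Either $U$ is locally equivalent to SWAP, and Theorem \ref{thm:lower} applies, or $U$ is entangling. In the latter case a finite number $m$ of uses of $U$, with single-qubit unitaries in between, gives CNOT exactly \cite{Bremner02}. Replace each use by a controller of error $\eps$, started with a fresh cavity state and memory when the previous one stops. The quantity $\sqrt\eps$ is the purified distance between the actual and ideal outputs. This distance satisfies the triangle inequality and does not increase under channels, and $\eps$ is the same for all maximally entangled inputs. The composite controller therefore has error at most $m^2\eps$, and we may take $c_U=1/(15000\,m^2)$. $\square$

\begin{remark}
At every fixed $\theta\in(0,1]$ the optimal error is of order $(\ln C)/C$ as $C\to\infty$, whereas at $\theta=0$ it is of order $1/C$. The two terms in \eqref{eq:main} are equal at $C=e^{1/\theta}=1+1/\nb$. For a $5$ GHz cavity at $20$ mK this value is about $10^5$.
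\end{remark}

\section{Conclusion}\label{sec:conclusion}

For two decohering qubits coupled to a cavity with internal loss, and for $C\geq1$ and $0\leq\theta\leq1$, we have shown that the optimal error of any fixed nonlocal gate under ideal feedback is of order $(1+\theta\ln C)/C$. In this model the familiar scaling $C^{-1/2}$ is thus not a fundamental limit, even for qubits without protected internal levels. At zero temperature, squeezing, homodyne feedback, photon counting and single-qubit pulses already attain the optimal order for a CNOT gate with a random, announced completion time.

The constants in the upper and lower bounds are far apart, and we have not determined the sharp ones. The constructions approach their stated errors only in the limit of large squeezing and fast control, with lossless external components and within the rotating-wave model \eqref{eq:plant}. Imperfections of the controller cannot weaken the lower bound. The optimal error with limited squeezing, bandwidth or detector efficiency remains open.

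\end{document}
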